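# When Can Unsupervised Learners Classify Overlapping Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Goldberg's restriction of PAC learning, each label class is given to its own unsupervised learner, and an input receives the label whose learner scores it highest. The framework was motivated in part by overlapping classes, and Goldberg asked what must be assumed about the inputs for the approach to work. We show that smoothness is enough. Suppose that each class has density at most $B$ with respect to a known reference distribution. Such densities cannot in general be estimated. Nevertheless, every concept class of V-C dimension $d$ can be learned *agnostically* by separate learners, from $d\cdot\exp(\tilde O(\epsilon^{-1}\log 2B))$ examples each. The learners run the same algorithm, share no data or randomness, and do not know the class priors. When the label noise is everywhere at most $(1-\gamma)/2$, we determine the worst-case cost of separate training up to logarithmic factors in the exponent. At error of order $\gamma/\log B$, it is $\exp(\tilde\Theta(\gamma^{-1}\log B))$, whereas a learner that sees both classes needs only polynomially many examples.

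## 1 Introduction

One way to build a classifier is to fit a model to each label class in isolation and then apply the Bayes rule to the models. Goldberg [5] turned this into a restriction of PAC learning. His reasons for studying it included the following.

1. Class priors and misclassification penalties can be changed after training.
2. A new class can be added without retraining the old ones.
3. The approach makes sense when classes overlap, as they usually do.

The classical justification is that accurate density estimates give an accurate classifier (see Palmer and Goldberg [15]). This requires the class distributions to be learnable, which is a much stronger assumption than the existence of a good simple classifier. The algorithms of [5, 6] avoid that assumption for particular concept classes. However, the conclusion of [5] observes that its algorithms do not seem to extend to overlap, and asks which assumptions on the inputs are needed.

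### 1.1 Main Research Questions

We consider two questions. Can separately trained models compete with the best classifier in an arbitrary V-C class, when the classes overlap and their distributions are unlearnable? If so, what does separate training cost?

We use the standard assumption of smoothed analysis [9], that densities are at most $B$ relative to a known distribution. Our results are as follows.

- **Arbitrary overlap (Theorem 1).** Every V-C class can be learned agnostically, with sample size linear in the V-C dimension. This holds for any bounded number of classes, and for priors chosen after training.
- **Bounded noise (Theorems 2 and 3).** Suppose the noise rate is at most $(1-\gamma)/2$, and put $\Lambda=(\ln B)/\gamma$. At error $\Theta(1/\Lambda)$, every class can be learned from $d\,e^{O(\Lambda\ln^2\Lambda)}$ examples. Some class of dimension $O(\ln\Lambda)$ requires $e^{\Omega(\Lambda)}$.

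Without overlap, polynomially many examples suffice (Remark 2). So for smooth distributions, it is overlap that causes a superpolynomial gap between separate and joint training. All these results concern sample size, and we make no claim of computational efficiency.

The earlier guarantees for overlap that we know of in this framework require learnable class distributions [15], or a known input distribution with uniform noise [5, Theorem 2]. For noise-free labels, learning from positive examples and a smooth reference distribution is studied by Lee, Mehrotra and Zampetakis [13].

Our building block is a model that a given family of tests cannot distinguish from the data. Such models come from the regularity lemma of Trevisan, Tulsiani and Vadhan [16] and from multicalibration [11]; see [8] for a version for densities. A multicalibrated predictor trained on *all the labels together* is known to be an agnostic learner [7].

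Separate training runs into a circularity. The decision region depends on both models, so each model should pass tests built from the other, yet these models are more complex than the tests they pass. Iterating with growing families of tests is a familiar remedy, used in strong graph regularity [1] and in the supersimulators of Dwork and Tankala [4]. But the level at which the iteration succeeds depends on the distribution, and separate learners need not agree on it.

We therefore use all the levels at once. Each learner builds a *ladder* of increasingly complex models and outputs their weighted geometric mean. The main new step is to show that the discrepancies at the different levels multiply to a martingale, whose total effect can be bounded independently of the number of levels.

### 1.2 Formalizing the Learning Framework

Let $\nu$ be a known probability distribution on a domain $X$. Label class $j$ has a prior $\pi_j>0$, with $\sum_j\pi_j=1$, and a distribution $P_j$ with density $p_j$ relative to $\nu$. We call $P_j$ *$B$-smooth* if $p_j\le B$. The input distribution is $D=\sum_j\pi_jP_j$.

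Learner $j$ receives $m\ge1$ independent examples from $P_j$ and outputs a score $s_j:X\to\mathbf R$. The combined classifier is
$$h(x)=\arg\max_j\ \pi_je^{s_j(x)},$$
with ties broken uniformly at random. Its accuracy is $\operatorname{acc}(h)=\sum_j\pi_jP_j(h=j)$. Penalties that depend on the true class can be absorbed into the priors.

As in [5], scores need not be normalized. Ours are bounded, so the functions $e^{s_j}$ become probability distributions if we scale them by a common constant and put the remaining mass on a dummy symbol.

Let $\mathcal C$ be a class of measurable functions $X\to\{\pm1\}$ with V-C dimension at most $d$, where $d\ge1$. A problem with labels $\pm1$ has *$\gamma$-bounded noise* with target $c\in\mathcal C$ if, at every input $x$, the label differs from $c(x)$ with probability at most $(1-\gamma)/2$. This is also called Massart noise [14]. The *error* of $h$ is then $D(h\ne c)$.

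### 1.3 Notation and Terminology

Integrals, norms and conditional expectations are with respect to $\nu$ unless marked otherwise. All the σ-algebras we condition on are finite. We put $H=\ln(eB)\ge1$ and assume $\epsilon,\delta\le1/2$. Constants in $O(\cdot)$ are absolute.

We use Hoeffding's lemma and inequality. We also use the following consequence of Haussler's bound [10]. For $0<a\le1/2$ there is a set $\mathcal C_0\subseteq\mathcal C$ with $\ln|\mathcal C_0|=O(d\ln(1/a))$, such that each $c\in\mathcal C$ has $\nu(c\ne c_0)\le a$ for some $c_0\in\mathcal C_0$.

## 2 General Results

We first construct the ladder. Its $k$-th rung is calibrated against anything that any learner could have produced on earlier rungs. We then show how to combine the rungs.

### 2.1 Ladders of Models

**Lemma 1.** *Let $r\ge2$, $K\ge1$ and $0<\beta\le1/2$. There are finite families $\mathcal V_1,\dots,\mathcal V_K$ of finite-valued functions $X\to[\beta/14,B]$, fixed before any data are seen, and a deterministic algorithm with the following property. Given*
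$$m=(d+\ln(1/\delta))\,(H/\beta)^{O(rK)}$$
*examples from any density $p\le B$, it outputs $p^k\in\mathcal V_k$ for $k=1,\dots,K$. With probability at least $1-\delta$,*
$$\big\|\,\mathbf E[p\mid\mathcal G]-p^k\big\|_1\le\beta$$
*for every $k$ and every σ-algebra $\mathcal G$ generated by $p^k$, at most $r$ members of $\mathcal C$, and at most $r$ members of each of $\mathcal V_1,\dots,\mathcal V_{k-1}$.*

*Proof.* Put $b=\beta/7$, and take $\mathcal C_0$ as in Section 1.3 with $a=b/(rB)$. Let $\Gamma$ consist of the numbers $B(1+b)^{-i}$ for $i=0,1,\dots$, ending with the first that is at most $b$. Then $\Gamma\subseteq[\beta/14,B]$ and $|\Gamma|=(H/\beta)^{O(1)}$.

For $v>0$, let $[v]$ be the least member of $\Gamma$ that is at least $\min(v,B)$. Thus
$$[v]\le(1+b)v+b,\qquad\text{and}\qquad v\le[v]\ \text{ whenever }[v]<B.\tag{1}$$

Suppose $\mathcal V_1,\dots,\mathcal V_{k-1}$ are defined. A *test* $t$ at level $k$ consists of $r$ members of $\mathcal C_0$, $r$ members of each earlier $\mathcal V_i$, and a table. The table maps the values of these functions, together with one element of $\Gamma$, to $\pm1$. For a density $v$, let $t_v(x)$ be the result at $x$ when the last argument is $[v(x)]$. Let $\mathcal T_k$ be the finite set of tests.

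To compute $p^k$, start from $v=1$. While some test has
$$\frac1m\sum_{i=1}^m t_v(x_i)>\int t_vv+2b,$$
take the first such test and replace $v$ by $ve^{bt_v}/\int ve^{bt_v}$. Allow at most $U=\lceil2H/b^2\rceil$ updates, and output $p^k=[v]$. Over all samples, at most $(|\mathcal T_k|+1)^U$ densities $v$ can occur. Let $\mathcal V_k$ be the set of their roundings.

*Sample size.* The numbers $\lambda_k=\ln(|\mathcal T_k|+1)$ satisfy
$$\lambda_k\le1+r\ln|\mathcal C_0|+rU\sum_{i<k}\lambda_i+2^r|\Gamma|^{rk}.$$
By induction, $\lambda_k\le d(H/\beta)^{O(rk)}$. At most $e^{(U+1)\lambda_k}$ functions $t_v$ can occur at level $k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their sample means, at all levels, are within $b$ of their true means. Assume that this happens.

*Termination.* Each update has $\int t_v(p-v)>b$. By Hoeffding's lemma, it reduces the divergence $\int p\ln(p/v)$ by
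$$b\int t_vp-\ln\int ve^{bt_v}\ \ge\ b\int t_v(p-v)-\frac{b^2}2\ >\ \frac{b^2}2 .$$
The divergence is nonnegative and is initially at most $\ln B$. So the loop stops before $U$ updates, and then $\int t_v(p-v)\le3b$ for every test.

*Calibration.* Suppose first that the concepts generating $\mathcal G$ lie in $\mathcal C_0$. Write $\bar p,\bar v$ for the conditional expectations of $p,v$ given $\mathcal G$. The sign of $\bar p-\bar v$ has the form $t_v$, so $\|\bar p-\bar v\|_1\le3b$. From (1) and $\bar p\le B$ we get
$$|\bar p-[v]|\le|\bar p-\bar v|+b\bar v+b.$$
Hence $\|\bar p-p^k\|_1\le5b$.

For general $\mathcal G$, the norm to be bounded equals $\int t\,(p-p^k)$ for some $\pm1$-valued function $t$ of the generators. Replacing the concepts by their neighbours in $\mathcal C_0$ alters $t$ on a set of measure at most $b/B$. This changes the integral by at most $2b$, so the norm is at most $7b=\beta$. ♢

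Now let at most $r$ learners run this algorithm, each with failure probability $\delta/r$, and suppose that all succeed. Fix at most $r$ concepts from $\mathcal C$. Let $\mathcal F_k$ be the σ-algebra generated by these concepts and by the first $k$ rungs of *every* learner, and write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$. These σ-algebras are used only in the analysis. Define
$$\tilde p_j^k=\mathbf E[p_j\mid\mathcal F_{k-1},p_j^k],\qquad Z_{j,k}=\mathbf E_{k-1}p_j^k,\qquad L_{j,k}=\prod_{i=1}^k\frac{p_j^i}{Z_{j,i}},$$
with $L_{j,0}=1$. Lemma 1 covers all possible outputs of the other learners. Since conditional expectation contracts the $L^1$ norm, it gives
$$\|\tilde p_j^k-p_j^k\|_1\le\beta,\qquad\|Z_{j,k}-\mathbf E_{k-1}p_j\|_1\le\beta.\tag{2}$$
For each $j$, the sequence $L_{j,k}$ is a positive martingale, so
$$\int L_{j,k}=1.\tag{3}$$

### 2.2 Arbitrary Overlap

Let $\mathcal C^{(r)}$ be the set of classifiers $x\mapsto g(c_1(x),\dots,c_r(x))$, where $c_i\in\mathcal C$ and $g$ is any map to labels. It contains $\mathcal C$ in the two-class case, and all one-versus-rest combinations in general.

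**Theorem 1.** *There is an unsupervised learner using*
$$(d+\ln(1/\delta))\,\exp\!\Big(O\Big(\frac{rH}{\epsilon}\ln^2\frac{rH}{\epsilon}\Big)\Big)$$
*examples with the following property. Suppose it is run independently on each of at most $r$ arbitrary $B$-smooth distributions. Then with probability at least $1-\delta$ over the samples, for every choice of priors,*
$$\mathbf E_\xi\operatorname{acc}(h)\ \ge\ \sup_{h^*\in\mathcal C^{(r)}}\operatorname{acc}(h^*)-\epsilon .$$
*The expectation is over one private random number $\xi_j$ for each learner.*

**The Algorithm.** For a sufficiently large absolute constant $C$, put
$$\eta=\frac{\epsilon}{4H},\qquad K=\Big\lceil\frac C\eta\ln\frac{rH}\epsilon\Big\rceil,\qquad\beta=\Big(\frac{\epsilon}{16K}\Big)^2 .$$
Let $w_1,\dots,w_K$ sum to $1$, with $w_k$ proportional to $(1+\eta)^{-k}$. Learner $j$ does the following.

1. Compute $p_j^1,\dots,p_j^K$ by Lemma 1.
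2. Draw $\xi_j$ uniformly from $[0,\epsilon/4]$.
3. Output $s_j=\xi_j+\sum_kw_k\ln p_j^k$.

**Proving That the Algorithm is Agnostic PAC.** Assume that all the ladders succeed. Fix $h^*\in\mathcal C^{(r)}$, and let its concepts generate $\mathcal F_0$. Define the $\mathcal F_{k-1}$-measurable function
$$W_{j,k}=Z_{j,k}\,L_{j,k-1}^{\eta}.$$
We have $\ln p_j^k=\ln Z_{j,k}+\ln L_{j,k}-\ln L_{j,k-1}$ and $w_k-w_{k+1}=\eta w_{k+1}$. Summation by parts therefore gives
$$\sum_{k=1}^Kw_k\ln p_j^k=\sum_{k=1}^Kw_k\ln W_{j,k}+w_K\ln L_{j,K}.\tag{4}$$
By Hölder's inequality and (3), any function $f$ with $0\le f\le B$ satisfies
$$\int fL_{j,k}^\eta\ \le\ \Big(\int f^{1/(1-\eta)}\Big)^{1-\eta}\le\ B^\eta\Big(\int f\Big)^{1-\eta}.\tag{5}$$

*Step 1: $W_{j,k}$ is nearly a submartingale.* We drop the index $j$ in this step. Let $k<K$ and $S\in\mathcal F_{k-1}$, and put $\kappa=B^\eta\sqrt\beta$. Since $\eta\le1/2$, inequalities (2) and (5) show that both $\int|Z_{k+1}-\mathbf E_kp|L_k^\eta$ and $\int|\tilde p^k-p^k|L_k^\eta$ are at most $\kappa$.

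The function $1_SL_k^\eta$ is measurable with respect to $\mathcal F_{k-1}$ and $p^k$ together. Hence
$$\int_SW_{k+1}\ \ge\ \int_SpL_k^\eta-\kappa\ =\ \int_S\tilde p^kL_k^\eta-\kappa\ \ge\ \int_Sp^kL_k^\eta-2\kappa .$$
Jensen's inequality gives
$$\mathbf E_{k-1}[p^kL_k^\eta]=L_{k-1}^\eta Z_k^{-\eta}\,\mathbf E_{k-1}[(p^k)^{1+\eta}]\ge W_k.$$
Therefore
$$\int_SW_{k+1}\ge\int_SW_k-2\kappa.\tag{6}$$

*Step 2: a change of leader never hurts.* This step resembles the "be the leader" argument of online learning [12]. Fix the offsets $\xi_j$ and put $\pi'_j=\pi_je^{\xi_j}$. Define
$$h_k(x)=\arg\max_j\sum_{i\le k}w_i\ln\big(\pi_j'W_{j,i}(x)\big),\qquad\Phi_k=\sum_j\pi'_j\int_{h_k=j}W_{j,k},$$
where ties go to the least index. The classifier $h_k$ is $\mathcal F_{k-1}$-measurable.

The label $h_k(x)$ maximizes the sum of $k$ terms, and $h_{k+1}(x)$ maximizes the sum of $k+1$ terms. So the last term is at least as large for the new leader as for the old one:
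$$\pi'_{h_{k+1}}W_{h_{k+1},k+1}\ \ge\ \pi'_{h_k}W_{h_k,k+1}\quad\text{pointwise}.$$
Integrate this, and apply (6) to each set $\{h_k=j\}$. We obtain $\Phi_{k+1}\ge\Phi_k-2e^{\epsilon/4}\kappa$.

*Step 3: the two ends of the ladder.* Since $h^*$ is $\mathcal F_0$-measurable, (2) gives
$$\Phi_1=\int\max_j\pi_j'Z_{j,1}\ge\operatorname{acc}(h^*)-\beta.$$
At the other end, apply (5) with $f=Z_{j,K}1_{\{h_K=j\}}$. Then use $t^{1-\eta}\le t+\eta$ for $t\ge0$, followed by (2). This yields
$$\Phi_K\le e^{\epsilon/4}B^\eta\big(\operatorname{acc}(h_K)+\beta+\eta\big).$$
Combine these bounds with Step 2, using $e^{-t}\ge1-t$ and $\operatorname{acc}(h^*)\le1$. For every value of the offsets,
$$\operatorname{acc}(h_K)\ \ge\ \operatorname{acc}(h^*)-\frac\epsilon4-\eta H-2\beta-2K\sqrt\beta\ \ge\ \operatorname{acc}(h^*)-\frac{3\epsilon}4 .$$

*Step 4: the remainder.* Fix $x$. Ties at $x$ have probability zero over the offsets. By (4), $h(x)$ is the label that $h_K$ would choose if each $\xi_j$ were shifted by $w_K\ln L_{j,K}(x)$. These shifts do not depend on the offsets, and $|\ln L_{j,K}|\le K\ln(14B/\beta)$. The variation distance between the laws of $h(x)$ and $h_K(x)$ is therefore at most
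$$\frac{4r}{\epsilon}\,(1+\eta)^{1-K}\,K\ln(14B/\beta).$$
This is at most $\epsilon/4$ when $C$ is large enough. Since $\int\max_j\pi_jp_j\le1$, the expected accuracies of $h$ and $h_K$ also differ by at most $\epsilon/4$. This proves the guarantee, and Lemma 1 gives the sample size. ♢

*Remark 1.* The V-C dimension enters only through $|\mathcal C_0|$. So the conclusion holds, with some finite sample size, for every class that has finite covers under $\nu$ at all scales. By Benedek and Itai [2], these are exactly the classes that are PAC learnable under $\nu$ in the ordinary sense.

### 2.3 Bounded Noise

With bounded noise, the exponent depends only polylogarithmically on $1/\epsilon$, and no randomization is needed.

**Theorem 2.** *Let $0<\gamma\le1$. There is a deterministic unsupervised learner using*
$$(d+\ln(1/\delta))\,\exp\!\Big(O\Big(\frac1\gamma\,\ln\frac B\epsilon\,\ln\frac{H}{\gamma\epsilon}\Big)\Big)$$
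*examples with the following property. On every two-class problem with $B$-smooth classes and $\gamma$-bounded noise with a target in $\mathcal C$, two copies of it achieve error at most $\epsilon$ with probability at least $1-\delta$.*

**The Algorithm.** Put
$$\alpha=\epsilon/8,\qquad K=\lfloor\gamma^{-1}\ln(B/\alpha^2)\rfloor+1,\qquad\beta=\gamma\epsilon/(136K).$$
Apply Lemma 1 with $r=2$, and output $s_j=\frac1K\sum_k\ln p_j^k$.

**Proving That the Algorithm is PAC.** Assume that both ladders succeed, and let the target $c$ generate $\mathcal F_0$. By symmetry it is enough to examine the region $\{c=+1\}$. There the noise condition implies
$$\pi_-p_-\le e^{-2\gamma}\pi_+p_+.\tag{7}$$
The region belongs to $\mathcal F_0$, so (7) still holds on it after conditioning on any $\mathcal F_k$. Write $M_k=\mathbf E_{k-1}p_+$. We establish four inequalities, and measure their exceptional sets by $\mu=\pi_+P_+$.

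(a) *$\prod_k\tilde p_+^k\ge\alpha\prod_kM_k$, outside measure $\pi_+\alpha$.* The ratio $M_k/\tilde p_+^k$ is defined $P_+$-almost surely and is $\mathcal F_k$-measurable. Its conditional mean under $P_+$, given $\mathcal F_{k-1}$, is
$$\mathbf E_{k-1}\big[1_{\{\tilde p_+^k>0\}}\,p_+/\tilde p_+^k\big]=\mathbf E_{k-1}1_{\{\tilde p_+^k>0\}}\le1.$$
So the product of these ratios has $P_+$-mean at most $1$, and Markov's inequality applies.

(b) *$p_+^k\ge e^{-\gamma/2}\tilde p_+^k$ for all $k$, outside measure $3K\beta/\gamma$.* Let $S$ be the set where this fails for a given $k$. Then $P_+(S)=\int_S\tilde p_+^k$. By (2), this is at most $\beta/(1-e^{-\gamma/2})\le3\beta/\gamma$.

(c) *$\prod_kp_-^k\le(B/\alpha)\prod_kZ_{-,k}$, outside measure $\pi_+\alpha$.* By (3), $\nu(L_{-,K}>B/\alpha)\le\alpha/B$. Now use $p_+\le B$.

(d) *On $\{c=+1\}$, $\pi_-Z_{-,k}\le e^{-3\gamma/2}\pi_+M_k$ for all $k$, outside measure $14K\beta/\gamma$.* Let $S\in\mathcal F_{k-1}$ be the part of the region where this fails for a given $k$. By (7), on $S$ we have
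$$\pi_-(Z_{-,k}-\mathbf E_{k-1}p_-)\ \ge\ (e^{-3\gamma/2}-e^{-2\gamma})\,\pi_+M_k\ \ge\ \frac\gamma{14}\,\pi_+M_k .$$
Integrating over $S$ and using (2) gives $\mu(S)\le14\beta/\gamma$.

At a point of $\{c=+1\}$ where all four inequalities hold,
$$\prod_{k=1}^K\frac{\pi_+p_+^k}{\pi_-p_-^k}\ \ge\ \frac{\alpha^2}{B}\,e^{K\gamma}\ >\ 1,$$
so the point is classified correctly. On this region $D\le2\mu$, by (7). Adding the contributions of the two regions, the error is at most $4\alpha+68K\beta/\gamma=\epsilon$. Lemma 1 gives the sample size. ♢

*Remark 2.* With noise-free labels, one rung is enough. In that case $\int_{c=+1}p_-^1\le\beta$, so $\mu(\pi_-p_-^1>t)\le B\beta/t$ for any $t>0$. Also, (2) gives $\mu(\pi_+p_+^1\le t)\le t+\beta$. Taking $t=\sqrt{B\beta}$ bounds the total error by $6\sqrt{B\beta}$. Hence $(d+\ln(1/\delta))(B/\epsilon)^{O(1)}$ examples suffice.

## 3 A Concrete Learning Problem That Attains the Bound

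We now show that the exponent in Theorem 2 is necessary, up to logarithmic factors. Let $\mathbf T$ be the circle of length $1$, and let $\nu$ be uniform on
$$X_n=\{\pm1\}^{n+1}\times\mathbf T\times\mathbf T.$$
We write points as $(y,u,v)$ with $y=(y_0,\dots,y_n)$. A *strip* is a set $\{y_i=\sigma,\ u\in I\}$ or $\{y_i=\sigma,\ v\in I\}$, where $\sigma=\pm1$ and $I$ is an arc.

Let $\mathcal C_n$ consist of the strips and their complements. It labels any $t$ points in $O((n+1)t^2)$ ways, so its V-C dimension is $O(\ln(n+2))$. A learner that sees both classes can therefore learn it, with $\gamma$-bounded noise, from a number of examples polynomial in $\ln n$, $1/\gamma$ and $1/\epsilon$ (see [3, 14]).

**Theorem 3.** *Let $B\ge4$, $0<\gamma\le1/2$ and $\Lambda=(\ln B)/\gamma$. For some $n\le\Lambda/4$ the following holds. Suppose two unsupervised learners, with $m$ examples each, have expected error at most $1/(16\Lambda)$ on every problem with equal priors, $B$-smooth classes and $\gamma$-bounded noise with a target in $\mathcal C_n$. Then*
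$$m\ge\tfrac14B^{1/(26\gamma)}.$$
*This holds even if the learners know their labels, run different algorithms and share random bits.*

The idea is to build a chain of distributions along which the score of one test point must decrease. The first distribution looks uniform on a strip, although it is concentrated on a small random subset. The last is uniform on a second strip. Exchanging the roles of the strips then gives a contradiction.

**The Construction.** Put $\rho=(1+\gamma)/(1-\gamma)$, so that $2\gamma\le\ln\rho\le2.2\gamma$. Let $n$ be the largest even integer with $2\rho^{2n}\le B$. Then
$$\frac{\ln(B/2)}{4.4\gamma}-2<n\le\frac\Lambda4 .$$
Since $B/2\ge\sqrt B$, it suffices to prove $m\ge2^{n/2-1}$. We may assume $n\ge2$. Put $\ell_k=\rho^{k-n}$ for $0\le k\le n$, and make the following random choices.

1. For each $y\in\{\pm1\}^{n+1}$, place an arc $J(y)$ of length $\ell_0$ uniformly and independently.
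2. Choose a test point $z=(x,u^*,v^*)$, with $x$ and $u^*$ uniform and independent, and $v^*$ uniform in $J(x)$.
3. For each $k$ independently, choose $I_k$ uniformly among the arcs of length $\ell_k$ that contain $u^*$. In particular $I_n=\mathbf T$.

Define
$$S_k=\big\{(y,u,v):\ y_k=x_k,\ \ u\in I_k,\ \ v\in J(x_0,\dots,x_k,y_{k+1},\dots,y_n)\big\}.$$
Each $S_k$ contains $z$ and has measure $\ell_k\ell_0/2\ge1/B$. So the uniform distribution on $S_k$ is $B$-smooth.

Draw an independent sample of size $m$ from each of these distributions. Give it to the positive learner if $k$ is even, and to the negative learner if $k$ is odd, using the same shared random bits throughout. Let $\sigma_k$ be the resulting score at $z$.

**Proving the Lower Bound.** Write $\epsilon=1/(16\Lambda)$.

*Step 1: consecutive distributions form a legal problem.* Let $Q$ be the strip $\{y_{k-1}=x_{k-1},\ u\in I_{k-1}\}$. From the definitions,
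$$S_k\cap Q\ \subseteq\ S_{k-1}\ \subseteq\ Q,\qquad\nu(S_k)=\rho\,\nu(S_{k-1}).$$
On $Q$, the uniform density on $S_{k-1}$ is at least $\rho$ times that on $S_k$. Outside $Q$ it is zero. So the pair has $\gamma$-bounded noise, with target $Q$ or its complement. The correct label at $z$ is that of the learner holding $S_{k-1}$.

*Step 2: the test point is typical.* Fix $k\ge1$. Condition on $x_{k-1}$, $x_k$, $I_{k-1}$, $I_k$ and the table
$$(y_k,\dots,y_n)\mapsto J(x_0,\dots,x_{k-1},y_k,\dots,y_n).$$
These data determine $S_{k-1}$ and $S_k$. Whatever $x$ is, the table consists of independent uniform arcs, so it is independent of $x$.

Under this conditioning the other bits of $x$ remain uniform, and $v^*$ is uniform in the arc that $x$ selects from the table. Independently, $u^*$ is uniform in $I_{k-1}\cap I_k$. Thus $z$ is uniform on $S_{k-1}\cap S_k$, and it is independent of the two samples.

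The input distribution of the pair has constant density on $S_{k-1}\cap S_k$, and gives that set mass at least $|I_{k-1}\cap I_k|/(4\ell_{k-1})$. The conditional probability of a mistake at $z$ is therefore at most
$$4\epsilon\,\ell_{k-1}/|I_{k-1}\cap I_k|.$$

Relative to two independent uniformly placed arcs, the pair $(I_{k-1},I_k)$ has density $|I_{k-1}\cap I_k|/(\ell_{k-1}\ell_k)$. Two such independent arcs meet with probability at most $\ell_{k-1}+\ell_k$. Hence the mean of $\ell_{k-1}/|I_{k-1}\cap I_k|$ is at most $(\ell_{k-1}+\ell_k)/\ell_k\le2$, and a mistake at $z$ has probability at most $8\epsilon$.

A tie causes a mistake with probability $1/2$, so $\Pr[\sigma_{k-1}\le\sigma_k]\le16\epsilon$. A union bound now gives
$$\Pr[\sigma_0>\sigma_n]\ \ge\ 1-16n\epsilon\ \ge\ 3/4.\tag{8}$$

*Step 3: closing the cycle.* Consider the strips
$$R=\{y_0=x_0,\ u\in I_0\},\qquad R'=\{y_n=x_n,\ v\in J(x)\}=S_n.$$
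Let $\sigma(R)$ and $\sigma(R')$ be the positive learner's scores at $z$ on independent uniform samples from them, with the same shared random bits. Since $n$ is even, we may take $\sigma(R')=\sigma_n$.

Condition on $z$, $I_0$ and $J(x)$. In a sample from $S_0$, the $y$-parts are distinct and different from $x$, except with probability at most $m^2/2^n$. When that happens, the $v$-parts come from distinct independent uniform arcs, so they are independent and uniform on $\mathbf T$. The sample can therefore be coupled with a sample from $R$, with failure probability at most $m^2/2^n$. Both are conditionally independent of the sample from $R'$. By (8),
$$\Pr[\sigma(R)>\sigma(R')]\ge3/4-m^2/2^n .$$

Repeat the construction with the two circles exchanged and the bits in reverse order. This symmetry preserves $\nu$ and $\mathcal C_n$. It also preserves the joint law of the test point and the two strips, except that the strips trade roles. Hence
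$$\Pr[\sigma(R')>\sigma(R)]\ge3/4-m^2/2^n$$
as well. The two events are disjoint, so $m^2\ge2^n/4$. ♢

**Corollary 1.** *Let $B\ge4$, $0<\gamma\le1/2$, $\Lambda=(\ln B)/\gamma$ and $\epsilon=\delta=1/(32\Lambda)$. With $B$-smooth classes and $\gamma$-bounded noise, two unsupervised learners can PAC learn every class of V-C dimension $d$ from $d\,e^{O(\Lambda\ln^2\Lambda)}$ examples. Some class of V-C dimension $O(\ln\Lambda)$ requires $\frac14e^{\Lambda/26}$.*

*Proof.* The upper bound is Theorem 2. A PAC learner has expected error at most $\epsilon+\delta$, so Theorem 3 gives the lower bound. ♢

**Corollary 2.** *Let $B\ge4$ and $\epsilon\le1/(64\ln B)$. For some class of V-C dimension $O(\ln(1/\epsilon))$, achieving expected accuracy within $\epsilon$ of the best concept, on all pairs of $B$-smooth classes, requires*
$$m\ge\tfrac14\exp\Big(\tfrac1{104}\sqrt{(\ln B)/\epsilon}\Big).$$

*Proof.* Take $\gamma=4\sqrt{\epsilon\ln B}\le1/2$. With $\gamma$-bounded noise, $\operatorname{acc}(c)-\operatorname{acc}(h)\ge\gamma D(h\ne c)$. The expected error is thus at most $\epsilon/\gamma=1/(16\Lambda)$, and Theorem 3 applies. ♢

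## 4 Conclusion and Open Problems

Under smoothness alone, separately trained models can compete with any V-C class, however the label classes overlap. Priors can be chosen afterwards, and classes can be added, up to a preset number, without retraining. The sample size stays linear in the V-C dimension. Under bounded noise, the worst-case price of separate training is exponential in $(\ln B)/\gamma$, up to logarithmic factors in the exponent.

The main remaining question is the exact exponent for arbitrary overlap. For two classes and small $\epsilon$, we have placed it between $\sqrt{(\ln B)/\epsilon}$ and $(\ln B)/\epsilon$, up to logarithmic factors. Relatedly, our lower bound needs error $O(\gamma/\ln B)$, and we do not know whether exponential dependence on $1/\gamma$ persists at constant error.

Our algorithms search very large families of tests, and it would be useful to know which concept classes admit efficiently computable ladders. We have not addressed the noise-free, distribution-free question of [5].
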